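# A SQUARE-ROOT LAW FOR IMPLICIT IMITATION: WHAT A SINGLE ACTION-FREE MENTOR TRAJECTORY IS WORTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much one action-free mentor trajectory can reduce the cost of sparse-reward exploration in a stochastic environment with arbitrarily many states. Without the trajectory, an observer with $A$ actions and horizon $H$ may need $A^{\Omega(H)}$ episodes to find the reward. Retracing the trajectory may also take exponentially many episodes, because the observer does not share the mentor's luck. Suppose that some observer policy can shadow the mentor, and that the mentor has at most $W$ possible positions at each step. We prove that the minimax number of episodes is $\exp(\sqrt{2H\ln A\ln W})$ up to polynomial factors, and we characterize the success probability attainable with larger budgets. We also prove a law whose exponent does not grow with the horizon. If the shadowing policy is deterministic and stationary and can visit $n$ states, one trajectory reduces the worst-case cost from $A^{\Omega(n)}$ to $\exp(\Theta(\sqrt{n\ln A}))$. This law extends, with matching bounds, to any number of trajectories. One algorithm attains all the upper bounds, using only a test of whether a state is near the mentor data. The lower bounds hold even when the mentor is optimal, has the observer's embodiment, and reveals its actions.

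## 1 Introduction

A reinforcement learning (RL) agent facing a sparse reward learns nothing about the task until it first succeeds. One successful trajectory from another agent can change this dramatically (Salimans & Chen, 2018). Mentor-Baseline Implicit Imitation Learning (MB-I2L; Anonymous, 2027) shows that the effect can survive when the trajectory has no actions and the providing agent (mentor) has a different body from the learning agent (observer). Its central device is the *bridge*, a stretch of observer experience that starts near the mentor trajectory and rejoins it later.

The theory of MB-I2L bounds the harm that mentor information can do to a converged policy. It does not quantify the benefit, and its authors note that stochastic dynamics are difficult when only one trajectory is available. Indeed, if a deterministic observer can retrace the trajectory, it can find the required actions one step at a time. With stochastic dynamics, even perfect play may retrace the trajectory only with exponentially small probability. Once off it, the observer is unguided in an arbitrarily large state space.

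We therefore ask how many episodes such an observer needs. A rough calculation suggests the answer. Suppose that the mentor has $W$ possible positions at each step, and that the observer tries to meet the recorded trajectory every $L$ steps. Discovering a bridge of length $L$ costs about $A^L$ trials, and making all the meetings has probability about $W^{-H/L}$. The product $A^LW^{H/L}$ is smallest when $L$ is of order $\sqrt H$. We prove that a refinement of this strategy works in every environment in which the mentor can be shadowed, and that no learner does better in the worst case. Our contributions are the following.

- We show that the minimax cost of the first reward is $\exp(\sqrt{2H\ln A\ln W})$ up to polynomial factors, including the constant in the exponent. We also give the trade-off between episodes and success probability above this threshold (Theorem 1).
- We characterize, up to constants in the exponents, the value of $N$ trajectories whose shadowing policy can visit $n$ states. The first reward costs $\exp(\Theta(\sqrt{D\ln A}))$ episodes, where $D=H\ln(1+n/(NH))\le n/N$ (Theorem 2).
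- We attain these bounds with one algorithm that does not know $W$, $n$, or the bridge lengths. In the minimax sense, missing actions and a different embodiment cost only polynomial factors in Theorem 1. The superpolynomial cost comes from randomness.

## 2 Preliminaries

### 2.1 Mentor and Observer Processes

The observer acts in an unknown Markov decision process (MDP) with a countable state space, $A\ge2$ actions, transition kernel $P$, and initial state $s_0$. The only reward is 1 on entering an absorbing goal state $g\ne s_0$.

Fix a horizon $H\ge2$. A *rollout* is a sequence $(S_0,a_0,\dots,S_H)$ with $S_0=s_0$, and its *transitions* are $\xi_h=(S_h,a_h,S_{h+1})$. It is *successful* if $S_H=g$. Policies may be randomized and history dependent. We write $\mu^\pi$ for the law of a rollout under $\pi$, and $V^\pi=\mu^\pi(S_H=g)$.

A learner runs $K$ training episodes from $s_0$ and outputs a policy $\hat\pi$. Our algorithm uses at most $3H$ steps per episode, and our lower bounds allow episodes of any length. A hard time limit can be modeled by including time in the state, in which case the extra steps are idle.

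The mentor is an arbitrary process with its own states, actions, and clock. It provides $N\ge1$ state trajectories before training.

### 2.2 Neighborhoods and Shadows

As in MB-I2L, each mentor state has a prescribed neighborhood of observer states. Let $\mathcal B$ be the union of the neighborhoods of all recorded mentor states, together with $s_0$ and $g$. We call its elements *landmarks*. The learner can test whether its current state is a landmark, and it knows a bound $B\ge|\mathcal B|$. It needs no other access to the mentor data. Here a *bridge* is a segment of an observer rollout between consecutive visits to $\mathcal B$.

The following assumption expresses that the observer is capable of doing what the mentor does.

**Assumption 1 (Shadowing).** There are an observer policy $\pi$, a number $v\in(0,1]$, and a distribution $\nu$ on successful rollouts with $v\,\nu\le\mu^\pi$, such that the mentor data can be coupled with independent rollouts $X^1,\dots,X^N\sim\nu$ whose states all lie in $\mathcal B$.

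We call $\pi$ the *reference policy* and the $X^i$ the *shadows*. The learner sees neither, and its training depends on the shadows only through the mentor data.

If the mentor acts in the observer's MDP and its successful rollouts are recorded, these rollouts are their own shadows, and $v$ is the mentor's success probability. Across embodiments, it suffices that some observer policy reproduce the law of the mentor's path up to timing and up to the neighborhood relation. The set $\mathcal B$ may also contain useless or misleading states.

We use two alternative measures of how widely the mentor can wander.

**Width.** For $N=1$, an instance has *width $W$* if there are fixed families $\mathcal C_1,\dots,\mathcal C_H$, each consisting of at most $W$ sets of observer states, with the following property. Almost surely, for each $h$, the shadow's state at time $h$ lies in some $U_h\in\mathcal C_h$ with $U_h\subseteq\mathcal B$.

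For example, $\mathcal C_h$ can list the neighborhoods of the mentor states that may be aligned with observer step $h$. Thus $W$ counts mentor positions, however many observer postures each position contains.

**Size.** An instance has *size $n$* if $\pi$ is deterministic and stationary, and $\nu$ is supported on rollouts inside a fixed set $\mathcal S_\pi$ of at most $n$ states.

Neither condition restricts the number of states that other policies can reach.

## 3 Exploration by Bridges

We first define the algorithm and identify the transitions that it is guaranteed to learn. We then state the two square-root laws. All proofs are in Appendix B.

### 3.1 Bridge Discovery and Planning

The algorithm, Bridge-Explore, returns to a landmark and then acts randomly. It is a version of Go-Explore (Ecoffet et al., 2021) whose archive is confined to $\mathcal B$. Given $\epsilon,\delta\in(0,1/2]$ and $K\ge B(H+B)$, set

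$$T=H+B,\quad m=\Big\lfloor\frac K{BT}\Big\rfloor,\quad \eta=\frac\epsilon{2H},\quad r=\Big\lceil\frac3{\eta^2}\ln\frac{7KH}\delta\Big\rceil,\quad \tau=\frac{4r}m. \tag{1}$$

Thus $\tau$ equals $1/K$ up to a factor polynomial in $H$, $B$, $1/\epsilon$, and $\ln(K/\delta)$.

**Random explorer.** The explorer runs for $2H$ steps in one of two modes, chosen by a fair coin. In the *independent mode*, every action is uniformly random. In the *table mode*, it draws a uniform action on its first visit to each state and repeats that action on later visits. Let $u(x,\xi)$ be the probability that the explorer, started at $x$, traverses the transition $\xi$.

**Pessimistic model.** After a transition $\xi=(s,a,s')$ is first seen, count the further plays of $(s,a)$ needed to see it $r$ more times. Once this count $Y_\xi$ is complete, call $\xi$ *certified* and set $\underline P(\xi)=(1-\eta)r/Y_\xi$. For all other transitions, set $\underline P(\xi)=0$.

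For a state $x$, let $\pi_x$ maximize the total $\underline P$-weight of paths from $s_0$ that first arrive at $x$ within $H$ steps. Dynamic programming over the certified transitions computes $\pi_x$.

**Algorithm 1 (Bridge-Explore).**

1. For each round $j=1,\dots,T$:
   - Compute $\pi_x$ for $x=s_0$ and for every landmark $x$ seen so far.
   - For each such $x$, run $m$ episodes that follow $\pi_x$ until they reach $x$ and then start a fresh explorer. Abandon an episode that has not reached $x$ after $H$ steps.
2. Output $\hat\pi=\pi_g$, computed from all the data.

The running time is polynomial in $K$ and $H$.

**Discoverable transitions.** For a set $E$ of transitions, define

$$\rho_E(x)=\sup_{\pi'}\mu^{\pi'}\big(\exists\,t\le H:\ S_t=x\text{ and }\xi_0,\dots,\xi_{t-1}\in E\big).$$

In particular, $\rho_E(s_0)=1$. Define an increasing sequence of sets by

$$E_0=\emptyset,\qquad E_{j+1}=\{\xi:\ \rho_{E_j}(x)\,u(x,\xi)\ge\tau\text{ for some }x\in\mathcal B\}. \tag{2}$$

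These sets depend on $\mathcal B$ but not on the training episodes.

**Proposition 1 (Discovery guarantee).** *For every MDP and every fixed $\mathcal B$, with probability at least $1-\delta$, Bridge-Explore certifies all of $E_T$ and satisfies $V^{\hat\pi}\ge(1-\epsilon)\rho_{E_T}(g)$.*

Our upper bounds are proved by bounding $\rho_{E_T}(g)$ from below. Their high-probability statements therefore also guarantee that a reward is observed during training.

### 3.2 The Value of a Single Trajectory

Our lower bounds hold on *transparent* instances. In these, the mentor acts in the observer's own MDP with a deterministic stationary policy of value 1, and $\mathcal B$ is the set of states it visited. The learner additionally receives the complete mentor trajectories, including actions and rewards.

For $W\ge2$, define

$$\kappa_\star=\sqrt{2H\ln A\ln W},\qquad \lambda(\kappa)=\kappa-\sqrt{\kappa^2-\kappa_\star^2}\quad(\kappa\ge\kappa_\star),$$

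$$\kappa_-=\ln\frac{\delta v}{2HA^2W^2B^3\tau},\qquad \kappa_+=\ln\frac{KHA^2W}{\delta}.$$

Both $\kappa_-$ and $\kappa_+$ equal $\ln K$ up to an additive term $O(\ln(HAWB/(v\epsilon\delta))+\ln\ln K)$.

**Theorem 1 (Sharp square-root law).** *Let $N=1$.*

*(a) On every instance of width $W$, if $\kappa_-\ge\kappa_\star$, then with probability at least $1-3\delta$ Bridge-Explore satisfies*
$$V^{\hat\pi}\ge(1-\epsilon)\,\delta v\,e^{-\lambda(\kappa_-)}.$$

*(b) For every learner, there is a transparent instance of width $W$ with $|\mathcal B|\le H+1$ on which the following holds. If $\kappa_+\le\kappa_\star$, the learner observes no reward with probability at least $1-\delta$. If $\kappa_+>\kappa_\star$, then with probability at least $1-2\delta$,*
$$V^{\hat\pi}\le 2HA^2W\delta^{-1}\,e^{-\lambda(\kappa_+)}.$$

**Interpretation of the threshold.** Ignore polynomial factors in the budget and in the success probability. With fewer than $e^{\kappa_\star}$ episodes, no learner can be relied on to see a reward. With more, the best success probability that can be guaranteed is

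$$\exp\Big(-\ln K+\sqrt{\ln^2K-2H\ln A\ln W}\Big).$$

The constant 2 under the square root requires bridges of unequal length. Early landmarks are reached more often, so the observer can afford longer bridges from them.

### 3.3 Long Horizons and Several Trajectories

Theorem 1 is weak when the horizon is long and the mentor keeps revisiting a modest set of states. The next result covers this case and allows any number of trajectories. Let

$$D=H\ln\Big(1+\frac n{NH}\Big). \tag{3}$$

We always have $D\le n/N$, and $D\ge(\ln2)\,n/N$ when $NH\ge n$.

**Theorem 2 (Square-root law for size).** *There is an absolute constant $C$ for which the following hold.*

*(a) On every instance of size $n$, if $K\ge\big(\frac{nHAB}{v\epsilon\delta}\big)^C\exp(C\sqrt{D\ln A})$, then Bridge-Explore satisfies*
$$\mathbb E\,V^{\hat\pi}\ge(1-\delta)(1-\epsilon)^2\,v\,\exp\Big(-\frac{64D}{\log_AK}\Big).$$
*Moreover, with probability at least $1-2\delta$,*
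$$V^{\hat\pi}\ge\delta^{1/N}(1-\epsilon)^2\,v\,\exp\Big(-\frac{64D}{\log_AK}\Big).$$

*(b) If $K\le\frac{\delta}{4nA^2}\exp\big(\frac1{12}\sqrt{D\ln A}\big)$, then every learner has a transparent instance of size $n$ on which it observes no reward with probability at least $1-\delta$.*

*(c) If $\bar L:=\log_A(4nA^2K)\le\min\{H,n/3\}$, then every learner has a transparent instance of size $n$ on which*
$$\mathbb E\,V^{\hat\pi}\le\exp\Big(-\frac{D}{144\,\bar L}\Big).$$
*This remains true if training episodes may start from arbitrary states.*

In particular, $\exp(O(\sqrt{n\ln A}))$ episodes, times a polynomial, suffice with one trajectory at every horizon. Evenly spaced meetings cannot prove this, because their number grows with $H$. The proof instead selects a small set of landmarks from which almost all of the mentor's observed behavior can be rediscovered, and shows that this set carries little information.

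## 4 Related Work

**Implicit imitation and single demonstrations.** Implicit imitation originates with Price & Boutilier (2003). We take the single-trajectory cross-embodiment setting, the neighborhoods, and the idea of bridges from Anonymous (2027), whose bound concerns the fixed point of a modified Bellman operator. Salimans & Chen (2018) learn from one demonstration by resetting to its states. Theorem 2(c) limits the policies that such resets can produce in stochastic environments. Ainsworth et al. (2019) are close in aim: they reduce the effective state space by stopping episodes that leave an estimated expert support. Proposition 2 below shows that this rule can take exponentially many episodes with one trajectory.

**Statistical theory of imitation.** Sun et al. (2019) separate imitation from observation from RL on a specially constructed family. Their general guarantees, and those of Kidambi et al. (2021) and Song et al. (2024), use function classes and enough demonstrations to estimate expectations under the demonstrator. Rajaraman et al. (2020; 2021) establish tabular imitation rates of order $1/N$ without reward feedback. These general bounds are uninformative at $N=1$. To our knowledge, neither a subexponential guarantee nor a matching lower bound was known for one trajectory in the present setting. Our hard instances combine the missing-mass idea of Rajaraman et al. (2020) with combination locks (Koenig & Simmons, 1993).

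**Exploration and compression.** Returning before exploring underlies Go-Explore (Ecoffet et al., 2021) and incremental autonomous exploration (Lim & Auer, 2012; Tarbouriech et al., 2020). Planning in the known part of an MDP follows Kearns & Singh (2002), and our estimator is the stopping rule of Dagum et al. (2000). Costs exponential in a lookahead depth also appear in the effective horizon of Laidlaw et al. (2023). Our counting arguments are forms of Occam's razor (Blumer et al., 1987). The landmark selection in Appendix B.4 borrows from Kleitman & Winston (1982) the idea of recovering a greedy procedure from its unordered output.

## 5 Implications

The experiments of Anonymous (2027) raise three further questions, which we answer within our model.

- **Q1.** When is polynomial interaction enough, and can the observer then outperform the mentor?
- **Q2.** Must a coarse correspondence bias the learned policy?
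- **Q3.** Are bridges necessary?

The first two are addressed by a guarantee that needs no shadowing assumption.

**Corollary 1 (Competing with short bridges).** *Fix $\mathcal B$, an integer $L\ge1$, a policy $\pi'$, and a set of $J$ transitions. Let $p$ be the probability that a rollout of $\pi'$ succeeds, uses only these transitions, and has no bridge longer than $L$ steps. On the event of Proposition 1,*
$$V^{\hat\pi}\ge(1-\epsilon)\big(p-2H^2BJA^L\tau\big).$$

For Q1, polynomially many episodes suffice to compete with any policy that uses polynomially many transitions and whose bridges have length $O(\log_AH)$. Such a policy may be much better than the mentor. The corollary also covers width $W=1$, by taking $L=1$.

For Q2, adding wrong matches to $\mathcal B$ cannot decrease $p$. It increases the required budget only polynomially in $B$. The bias that coarse neighborhoods cause in baseline injection is therefore avoidable in this model.

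For Q3, long bridges are necessary in the worst case.

**Proposition 2 (Staying close is exponentially costly).** *Let $N=1$ and $1\le\ell<H$. Suppose that a learner ends each episode as soon as it has visited $\ell$ consecutive states outside $\mathcal B$. On some transparent instance of width $W$, it observes a reward with probability at most $KW^{-\lfloor H/(\ell+1)\rfloor}$.*

For fixed $A$ and $W$, an optimal learner must thus tolerate excursions of length $\Omega(\sqrt H)$.

## 6 Conclusion

One action-free trajectory takes the square root of the exponent in the worst-case cost of sparse-reward exploration. We obtained the exact constant when the mentor has bounded width, and the exact order for any number of trajectories when the reference policy has bounded size. A test for being near the mentor data suffices to attain these bounds, provided that the observer is allowed to leave the trajectory and rejoin it much later.

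## References

Samuel Ainsworth, Matt Barnes, and Siddhartha Srinivasa. Mo' states mo' problems: Emergency stop mechanisms from observation. *NeurIPS*, 2019.

Anonymous. Mentor-baseline implicit imitation learning: Guiding reinforcement learning with a single action-free mentor trajectory. Under review at ICLR, 2027.

Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred Warmuth. Occam's razor. *Information Processing Letters*, 24:377–380, 1987.

Paul Dagum, Richard Karp, Michael Luby, and Sheldon Ross. An optimal algorithm for Monte Carlo estimation. *SIAM Journal on Computing*, 29:1484–1496, 2000.

Adrien Ecoffet, Joost Huizinga, Joel Lehman, Kenneth Stanley, and Jeff Clune. First return, then explore. *Nature*, 590:580–586, 2021.

Svante Janson. Tail bounds for sums of geometric and exponential variables. *Statistics & Probability Letters*, 135:1–6, 2018.

Michael Kearns and Satinder Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

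Rahul Kidambi, Jonathan Chang, and Wen Sun. MobILE: Model-based imitation learning from observation alone. *NeurIPS*, 2021.

Daniel Kleitman and Kenneth Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41:167–172, 1982.

Sven Koenig and Reid Simmons. Complexity analysis of real-time reinforcement learning. *AAAI*, 1993.

Cassidy Laidlaw, Stuart Russell, and Anca Dragan. Bridging RL theory and practice with the effective horizon. *NeurIPS*, 2023.

Shiau Hong Lim and Peter Auer. Autonomous exploration for navigating in MDPs. *COLT*, 2012.

Bob Price and Craig Boutilier. Accelerating reinforcement learning through implicit imitation. *Journal of Artificial Intelligence Research*, 19:569–629, 2003.

Nived Rajaraman, Lin Yang, Jiantao Jiao, and Kannan Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

Nived Rajaraman, Yanjun Han, Lin Yang, Kannan Ramchandran, and Jiantao Jiao. Provably breaking the quadratic error compounding barrier in imitation learning, optimally. arXiv:2102.12948, 2021.

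Tim Salimans and Richard Chen. Learning Montezuma's Revenge from a single demonstration. arXiv:1812.03381, 2018.

Yuda Song, J. Andrew Bagnell, and Aarti Singh. Hybrid reinforcement learning from offline observation alone. *ICML*, 2024.

Wen Sun, Anirudh Vemula, Byron Boots, and J. Andrew Bagnell. Provably efficient imitation learning from observation alone. *ICML*, 2019.

Jean Tarbouriech, Matteo Pirotta, Michal Valko, and Alessandro Lazaric. Improved sample complexity for incremental autonomous exploration in MDPs. *NeurIPS*, 2020.

## A Notation and Technical Preliminaries

Throughout the appendix, $\alpha=\ln A$ and $\omega=\ln W$.

### A.1 Tail Bounds

Let $Y$ be a sum of $r$ independent geometric variables on $\{1,2,\dots\}$ with parameter $p$. Theorems 2.1 and 3.1 of Janson (2018) bound $\Pr(Y\ge zr/p)$ for $z\ge1$, and $\Pr(Y\le zr/p)$ for $0<z\le1$, by $e^{-r(z-1-\ln z)}$. For $\eta\le1/2$, this gives

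$$\Pr\big(|Y-r/p|>\eta r/p\big)\le2e^{-r\eta^2/3}. \tag{4}$$

We also use the Chernoff bound: a binomial variable with mean at least $2r$ is at most $r$ with probability at most $e^{-r/4}$.

### A.2 Comparison with the Explorer

**Lemma 1 (Cost of one bridge).** *For every policy $\pi'$, transition set $E$, state $x$, transition $\xi$, and $0\le t\le h<H$,*
$$\mu^{\pi'}(\xi_0,\dots,\xi_{t-1}\in E,\ S_t=x,\ \xi_h=\xi)\le2A^{h+1-t}\rho_E(x)\,u(x,\xi).$$

*Proof.* The first two conditions hold with probability at most $\rho_E(x)$. Condition on any history that satisfies them. A continuation of $h+1-t$ steps has probability at most the product of its transition probabilities. This product is $A^{h+1-t}$ times its probability in the independent mode. Sum over continuations that end with $\xi$, and recall that this mode is chosen with probability $1/2$. □

### A.3 Corridor Environments

All lower bounds use the following family. Fix $b\ge1$, positive lengths $L_1,\dots,L_b$ with $\sum_k(L_k+1)\le H$, and a distribution on $\{1,\dots,W\}$. There are junctions $j_0=s_0,j_1,\dots,j_b=g$.

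- From $j_{k-1}$, every action leads to the state $(k,w,\varnothing)$, where the *corridor* $w$ is drawn from the given distribution. We call this entering *block* $k$.
- A state $(k,w,\mathbf a)$ records the string $\mathbf a$ of fewer than $L_k$ actions taken in that corridor. Each action is appended to the string.
- The $L_k$-th action *submits* the resulting string. If it equals the password of corridor $(k,w)$, the next state is $j_k$. Otherwise, the next state is an absorbing failure state.

The mentor always plays the password, and it plays a fixed action at junctions. This gives a transparent instance of width $W$ and size $1+\sum_k(WL_k+1)$.

We draw the passwords independently and uniformly. A bound that holds on average over the passwords then holds for some fixed choice. A corridor is *hidden* if no mentor trajectory enters it. Given the mentor data, the passwords of hidden corridors remain independent and uniform. We evaluate $\hat\pi$ by running it in an additional episode, numbered $K+1$.

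## B Proofs

### B.1 Proof of Proposition 1

**Accuracy.** At most $3KH$ distinct transitions are seen. Enumerate them in order of first appearance. The $i$-th appears at a stopping time, after which the outcomes of its state-action pair are independent draws from $P$. Extend these draws beyond the end of training if necessary.

By (4), except with probability $6KHe^{-r\eta^2/3}$, every certified transition $\xi=(s,a,s')$ satisfies
$$(1-2\eta)P(s'\mid s,a)\le\underline P(\xi)\le P(s'\mid s,a).$$
On this event, suppose that a set $E$ is certified when $\pi_x$ is computed. The probability that $\pi_x$ reaches $x$ is at least its $\underline P$-weight. Since $\pi_x$ maximizes this weight,

$$\Pr(\pi_x\text{ reaches }x\text{ within }H\text{ steps})\ge(1-2\eta)^H\rho_E(x)\ge(1-\epsilon)\rho_E(x). \tag{5}$$

**Coverage.** Consider the triples $(j,x,\xi)$ with $1\le j\le T$, $x\in\mathcal B$, and $\rho_{E_{j-1}}(x)u(x,\xi)\ge\tau$. Since $\sum_\xi u(x,\xi)\le2H$, there are at most $2HBT/\tau\le KH$ of them.

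Call such a triple *bad* if round $j$ runs a policy $\pi_x$ that reaches $x$ with probability at least $\rho_{E_{j-1}}(x)/2$, yet at most $r$ of its $m$ episodes traverse $\xi$. Given the history before that round, the number of such episodes is binomial with mean at least $m\tau/2=2r$. Each triple is therefore bad with probability at most $e^{-r/4}$.

The total failure probability is at most $7KHe^{-r\eta^2/3}\le\delta$. Outside the failure event, suppose that $E_{j-1}$ is certified before round $j$. Every landmark with $\rho_{E_{j-1}}(x)>0$ has then been seen or equals $s_0$, and (5) applies to it. Since no triple is bad, each transition of $E_j$ is traversed at least $r+1$ times and becomes certified. By induction $E_T$ is certified, and (5) with $x=g$ completes the proof. □

### B.2 Proof of Theorem 1(a)

Write $\kappa=\kappa_-$ and $\lambda=\lambda(\kappa)\in(0,\kappa]$. Remove from each $\mathcal C_h$ the sets with more than $B$ elements, since they are never contained in $\mathcal B$. At each step, the shadow's transition then belongs to a fixed set of at most $AW^2B^2$ transitions.

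**Checkpoints.** For $0\le k<\lceil\lambda/\omega\rceil$, let $L_k=\lceil(\kappa-k\omega)/\alpha\rceil\ge1$. Then

$$W^kA^{L_k}\le Ae^\kappa,\qquad \sum_kL_k\ge\frac1{\alpha\omega}\int_0^\lambda(\kappa-z)\,dz=\frac{\kappa_\star^2}{2\alpha\omega}=H. \tag{6}$$

Set $t_0=0$ and $t_{k+1}=\min\{t_k+L_k,H\}$. Let $b$ be the first index with $t_b=H$. We have $b\le H$ and $W^{b-1}\le e^\lambda$.

**Codes.** A *code* is a tuple $(U^1,\dots,U^{b-1})$ with $U^k\in\mathcal C_{t_k}$. With $U^0=\{s_0\}$, it defines the sets
$$G_0=\emptyset,\qquad G_{k+1}=G_k\cup\{\xi:\ \rho_{G_k}(x)u(x,\xi)\ge\tau\text{ for some }x\in U^k\}.$$
The sets $G_0,\dots,G_{k+1}$ depend only on $U^1,\dots,U^k$, for which there are at most $W^k$ choices.

The *true code* is $(U_{t_1},\dots,U_{t_{b-1}})$, with $U_h$ as in the definition of width. Its sets lie in $\mathcal B$, so induction gives $G_k\subseteq E_k$ for the true code.

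**The shadow is discovered.** Say that stage $k$ *fails* if, for the true code, the shadow has $\xi_h\notin G_{k+1}$ for some $t_k\le h<t_{k+1}$. If $k$ is the first failing stage, then the shadow lies in an event
$$\{\xi_0,\dots,\xi_{t_k-1}\in G_k,\ S_{t_k}=x,\ \xi_h=\xi\}$$
for some code prefix of length $k$, some $x\in U^k$, some step $h$ of this stage, and some possible transition $\xi\notin G_{k+1}$.

For fixed choices, Lemma 1 and $v\nu\le\mu^\pi$ bound the probability of this event by $2A^{L_k}\tau/v$. By (6), the probability that any stage fails is at most
$$\sum_{k<b}W^k\cdot B\cdot(t_{k+1}-t_k)\cdot AW^2B^2\cdot\frac{2A^{L_k}\tau}v\le\frac{2HA^2W^2B^3e^\kappa\tau}v=\delta.$$

**The discovered transitions have enough mass.** Call a code *light* if $\rho_{G_b}(g)<\delta ve^{-\lambda}$. For a fixed light code, the shadow uses only transitions of $G_b$ with probability at most $\rho_{G_b}(g)/v<\delta e^{-\lambda}$. There are at most $e^\lambda$ codes, so this happens for some light code with probability at most $\delta$.

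Thus, with probability at least $1-2\delta$, no stage fails and the true code is not light. In that case $\rho_{E_T}(g)\ge\delta ve^{-\lambda}$. Apply Proposition 1 conditionally on the mentor data. □

### B.3 Proof of Theorem 1(b)

Use a corridor environment with uniformly distributed corridors. Let $\kappa_0=\ln(KH/\delta)$, so that $\kappa_+=\kappa_0+2\alpha+\omega$. For $1\le k\le b_0:=\lceil\kappa_0/\omega\rceil$, set
$$L_k=\lceil(\kappa_0-(k-1)\omega)/\alpha\rceil\ge1.$$
Since $L_k+1\le(\kappa_+-k\omega)/\alpha$, every $b\le b_0$ satisfies

$$\sum_{k\le b}(L_k+1)\le\frac1{\alpha\omega}\int_0^{b\omega}(\kappa_+-z)\,dz=\frac{\kappa_+^2-(\kappa_+-b\omega)^2}{2\alpha\omega}. \tag{7}$$

If $\kappa_+\le\kappa_\star$, take $b=b_0$. Otherwise, let $\lambda=\lambda(\kappa_+)$ and take $b=\min\{b_0,\lfloor\lambda/\omega\rfloor\}$. In both cases (7) is at most $H$. If $b=0$, then $\lambda<\omega$ and the claimed bound exceeds 1. We may therefore assume $b\ge1$, which gives $b+1\le2b\le H$.

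Couple the learner's run with a *null run*. The null run has the same mentor data, internal randomness, and corridor draws, but its hidden corridors reject every string. A *hit* occurs when the null run submits the true password of a hidden corridor. The two runs agree until the first hit.

A null episode passes a block only through the mentor's corridor. It therefore enters block $k$ with probability at most $W^{-(k-1)}$, and it succeeds with probability at most $W^{-b}$. Given the mentor data, the null run is independent of the hidden passwords. Hence the probability of a hit in any given episode is at most
$$\sum_{k\le b}W^{-(k-1)}A^{-L_k}\le be^{-\kappa_0}.$$

If $\kappa_+\le\kappa_\star$, then $W^{-b}\le e^{-\kappa_0}$. The probability of any reward during training is at most $K(b+1)e^{-\kappa_0}\le\delta$.

If $\kappa_+>\kappa_\star$, then $W^{-b}\le e^{-\kappa_0}+We^{-\lambda}$. A hit occurs during training with probability at most $\delta$. Considering episode $K+1$ gives
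$$\mathbb E\big[V^{\hat\pi}\mathbf 1\{\text{no hit in training}\}\big]\le be^{-\kappa_0}+W^{-b}\le\frac\delta K+We^{-\lambda}\le2HA^2We^{-\lambda}.$$
The last step uses $\delta/K=HA^2We^{-\kappa_+}$ and $\lambda\le\kappa_+$. Markov's inequality completes the proof. □

### B.4 Proof of Theorem 2(a)

Set
$$L=\Big\lfloor\frac{\log_AK}{16}\Big\rfloor,\qquad \zeta=\frac{\epsilon\delta v\,e^{-2D/L}}{2Hn^2},\qquad \theta=\frac12A^{-4L}\zeta^2.$$
For large enough $C$, the hypothesis gives $K\ge A^{16}$ and $\ln^2K\ge768D\alpha$. Hence $L\ge(\log_AK)/32$, $A^{4L}\le K^{1/4}$, and $e^{6D/L}\le K^{1/4}$. By (1), the hypothesis also gives $\tau\le\frac12K^{-1/2}(\epsilon\delta v/(2Hn^2))^3$. Together these imply

$$\tau\le\zeta\theta,\qquad 2D/L\le64D/\log_AK. \tag{8}$$

In this proof, we measure a segment by the number of *distinct* states in it. Let $q(x,\xi)$ be the probability that $\pi$, started at $x$, traverses $\xi$ at some step $h<H$ with $|\{S_0,\dots,S_h\}|\le2L$. Write $x\to\xi$ if $q(x,\xi)\ge\zeta$. For a state $y$, write $x\to y$ if $x=y$, or if $x\to\xi'$ for some transition $\xi'$ ending in $y$.

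We first establish three lemmas.

**Lemma 2 (Joining two segments).** *If $x\to y$ and $y\to\xi$, then $u(x,\xi)\ge\theta$.*

*Proof.* Run $\pi$ from $x$. With probability at least $\zeta^2$, it traverses $\xi$ within $2H$ steps, having acted in at most $4L$ distinct states. This is immediate if $x=y$. Otherwise, it follows from the strong Markov property at the first traversal of $\xi'$.

Cut these paths at their first traversal of $\xi$, so that distinct cut paths describe disjoint events. Since $\pi$ is deterministic and stationary, the table mode produces each cut path with at least $A^{-4L}$ times its probability under $\pi$. □

For $R\subseteq\mathcal S_\pi$, define $F_0=\emptyset$ and
$$F_{j+1}=\{\xi:\ u(x,\xi)\ge\theta\text{ for some }x\in R\cup\{s_0\}\text{ with }\rho_{F_j}(x)\ge\zeta\}.$$
The set of eligible $x$ starts with $s_0$ and grows strictly until it stabilizes. The increasing sequence $F_j$ is therefore constant from $j=|R\cup\{s_0\}|$ onward. Denote its limit by $F(R)$, which is monotone in $R$. By (8) and induction, $F_j\subseteq E_j$ whenever $R\subseteq\mathcal B$. Since $T\ge B$,

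$$R\subseteq\mathcal B\quad\Longrightarrow\quad F(R)\subseteq E_T. \tag{9}$$

We say that $R$ *explains* a rollout if at least one of the following holds.

1. The rollout is *irregular*: there are $t\le h<H$ with $|\{S_t,\dots,S_h\}|\le2L$ and $q(S_t,\xi_h)<\zeta$.
2. The rollout is *remote*: there is $t\le H$ with $\xi_0,\dots,\xi_{t-1}\in F(R)$ and $\rho_{F(R)}(S_t)<\zeta$.
3. All its transitions lie in $F(R)$.

Let $p(R)$ be the $\nu$-probability that $R$ explains a rollout. The first two cases contribute little to it.

**Lemma 3 (Explained mass is attainable).** *For every $R\subseteq\mathcal S_\pi$,*
$$\rho_{F(R)}(g)\ge v\,p(R)-\epsilon\delta v\,e^{-2D/L}.$$

*Proof.* The policy $\pi$ has at most $n^2$ transitions inside $\mathcal S_\pi$. Fix $t$ and condition on $S_t$. By the Markov property, each such transition witnesses irregularity from time $t$ with probability less than $\zeta$. Irregular rollouts inside $\mathcal S_\pi$ therefore have $\mu^\pi$-mass at most $Hn^2\zeta$.

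By a union bound over states, remote rollouts inside $\mathcal S_\pi$ have $\mu^\pi$-mass at most $n\zeta$. Successful rollouts of the third kind have mass at most $\rho_{F(R)}(g)$. Thus $v\,p(R)\le\rho_{F(R)}(g)+2Hn^2\zeta$. □

The next lemma is the main step.

**Lemma 4 (Landmark compression).** *There is a randomized procedure that selects a set $R$ of states visited by the shadows such that*
$$\mathbb E\big[p(R)^{-N}\big]\le e^{2ND/L}.$$

*Proof.* Start with $R=\emptyset$ and with no marked states. While $R$ fails to explain some shadow, repeat the following.

- Take the first unexplained shadow and its first step $h$ with $\xi_h\notin F(R)$.
- List the $2L$ most recently visited distinct states of $S_0,\dots,S_h$ as $y_1=S_h,y_2,\dots,y_{2L}$, in order of decreasing last visit time. Call this list the *window*.
- Draw $\ell$ uniformly from $\{L+1,\dots,2L\}$. Add $y_\ell$ to $R$, and mark $y_1,\dots,y_\ell$.

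The selected shadow is neither irregular nor remote. If $S_0,\dots,S_h$ contained at most $2L$ distinct states, then $s_0\to\xi_h$, and Lemma 2 would give $\xi_h\in F(R)$. So the window exists.

Between the last visit to $y_k$ and time $h$, the shadow visits only $y_1,\dots,y_k$. Since it is not irregular,

$$y_k\to\xi_h\quad(k\le2L),\qquad y_\ell\to y_k\quad(k\le\ell). \tag{10}$$

For $k<\ell$, the second relation uses the transition by which the shadow makes its last visit to $y_k$. Since the shadow reaches $y_\ell$ through $F(R)$ and is not remote, we also have $\rho_{F(R)}(y_\ell)\ge\zeta$. This inequality persists as $R$ grows.

*A window never contains a previously marked state.* Suppose that it contains a state $y$ that was marked when $x$ was added to $R$. Then $x\to y$ by (10) for that earlier iteration, and $y\to\xi_h$ by (10) for the current one. Lemma 2 gives $u(x,\xi_h)\ge\theta$. Since $\rho_{F(R)}(x)\ge\zeta$, we obtain $\xi_h\in F(R)$, a contradiction.

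Each iteration therefore adds a new element to $R$ and marks more than $L$ new states. At most $NH$ states can be marked. The procedure thus stops with $|R|\le M:=NH/L$, and its output explains every shadow.

*Given the shadows, different sequences of draws give different outputs.* Consider two runs that first differ by drawing $\ell<\ell'$ in the same window. The first output contains $y_\ell$. In the second run, $y_\ell$ was unmarked, and hence not in $R$, before this iteration. It is now marked without being selected, and it never appears in a later window. So the second output does not contain it.

Consequently, given the shadows, a fixed set $R'$ is output with probability at most $L^{-|R'|}$, and only if it explains all of them. The shadows are independent, so
$$\Pr(R=R')\le L^{-|R'|}\,p(R')^N.$$
In particular, sets with $p(R')=0$ are almost surely not output. For every $z\in(0,1]$, it follows that
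$$\mathbb E\big[p(R)^{-N}\big]\le\sum_{R'\subseteq\mathcal S_\pi,\ |R'|\le M}L^{-|R'|}\le z^{-M}\Big(1+\frac zL\Big)^n.$$
Take $z=1/(1+d)$, where $d=n/(NH)$. The logarithm of the right-hand side is at most
$$M\ln(1+d)+\frac{Md}{1+d}\le2M\ln(1+d)=\frac{2ND}L.\qquad\square$$

*Proof of Theorem 2(a).* Let $R$ be the set from Lemma 4. Jensen's inequality gives $\mathbb E\,p(R)\ge e^{-2D/L}$. Markov's inequality gives $p(R)\ge\delta^{1/N}e^{-2D/L}$ with probability at least $1-\delta$.

By Assumption 1, $R\subseteq\mathcal B$. Lemma 3 and (9) therefore yield
$$\mathbb E\,\rho_{E_T}(g)\ge(1-\epsilon)\,v\,e^{-2D/L}.$$
Since $\delta\le\delta^{1/N}$, they also yield $\rho_{E_T}(g)\ge(1-\epsilon)\delta^{1/N}ve^{-2D/L}$ with probability at least $1-\delta$. Both claims follow from (8) and Proposition 1, applied conditionally on the mentor data. □

### B.5 Proof of Theorem 2(b) and (c)

We prove (c) first.

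**Construction.** Set
$$H'=\min\{H,\lfloor n/2\rfloor\},\quad W=\lfloor n/H'\rfloor,\quad L=\lceil\log_A(4nK)\rceil,\quad b=\Big\lfloor\frac{H'}{L+1}\Big\rfloor.$$
The hypothesis gives $n\ge6$ and $L+1\le\bar L\le H'$. Hence $W\ge2$, $b\ge1$, and $b\ge H'/(2\bar L)$.

Use $b$ blocks with password length $L$. They fit within the horizon, and the size is $1+b(WL+1)\le bW(L+1)\le n$. Give each of the first $W-1$ corridors probability $\chi=1/(N+W-1)$, and give the last one probability $N\chi$. Let $\sigma=(W-1)\chi=1-N\chi$.

**Hidden mass.** Let $f$ be the probability, over the mentor data and a fresh draw, that the corridor drawn in a block is hidden. Then
$$f\ge\sigma(1-\chi)^N\ge\sigma\max\{\sigma,1/e\}.$$
We claim that $1-f\le(1-\sigma)^{1/5}$. If $\sigma\ge1/3$, this follows from
$$(1-\sigma^2)^4=(1-\sigma)(1+\sigma)(1-\sigma^2)^3\le(1-\sigma)e^{\sigma-3\sigma^2}\le1-\sigma.$$
If $\sigma\le1/3$, it follows from $1-\sigma/e\le e^{-3\sigma/10}\le(1-\sigma)^{1/5}$.

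Put $\phi=(1-\sigma)^{1/10}$. Then $1-f\le\phi^2$, and $\phi\ge1/W\ge1/n$.

**Guessing passwords.** Give each corridor an independent uniform *rank* in $\{1,\dots,A^L\}$. For a hidden corridor of rank $i$, declare the $i$-th distinct string submitted there to be its password. This generates the same transcript law as uniform passwords. Each episode submits at most one string per corridor, wherever it starts.

Draw the corridors of episode $K+1$ in advance. This episode can succeed only if, in every block, its corridor either is not hidden or has rank at most $K+1$. These events are independent across blocks. A rank is at most $K+1$ with probability $\beta=(K+1)A^{-L}\le1/(2n)\le\phi/2$. Each event therefore has probability
$$1-f(1-\beta)\le\phi^2+\beta(1-\phi^2)\le\phi^2+\phi(1-\phi)=\phi.$$
Hence

$$\mathbb E\,V^{\hat\pi}\le\phi^b=\exp\Big(-\frac b{10}\ln\Big(1+\frac{W-1}N\Big)\Big). \tag{11}$$

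**Comparison with $D$.** Since $n/H'\ge2$, we have $W-1\ge n/(3H')$. By concavity, the logarithm in (11) is at least $\frac13\ln(1+n/(NH'))$.

Moreover, $H'\ln(1+n/(NH'))\ge0.46D$. This is clear if $H'=H$. Otherwise $n/(NH')\le3$, and it follows from $\ln(1+z)\ge0.46z$ on $[0,3]$ and $D\le n/N$.

The magnitude of the exponent in (11) is thus at least $0.46D/(60\bar L)\ge D/(144\bar L)$. This proves (c).

**No reward.** Let $x=\ln(4nA^2K)=\alpha\bar L$. The hypothesis of (b) gives
$$(x+\ln(1/\delta))^2\le D\alpha/144.$$
We have $D\le H\ln(1+n)\le Hx$, $D\le n$, and $x\ge1$. Hence $\bar L\le\min\{H,n\}/144$, and the construction above applies.

The argument for (11) also bounds the success probability of each training episode that starts at $s_0$. The probability of any reward is therefore at most
$$K\exp\Big(-\frac{D\alpha}{144x}\Big)\le Ke^{-x}\delta\le\delta.\qquad\square$$

### B.6 Proof of Corollary 1 and Proposition 2

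*Proof of Corollary 1.* Consider a rollout counted by $p$. If $\xi_h\in E_{h+1}$ for every $h<H$, it reaches $g$ through $E_T$. Such rollouts have mass at most $\rho_{E_T}(g)$.

Otherwise, let $h$ be the first step with $\xi_h\notin E_{h+1}$. Let $t\le h$ be the last time up to $h$ at which the rollout is at a landmark $x$. Then $h+1-t\le L$ and $\xi_0,\dots,\xi_{t-1}\in E_h$. For fixed $(h,t,x,\xi_h)$, Lemma 1 and (2) bound the probability of this event by $2A^L\tau$. There are at most $H^2BJ$ choices, so $\rho_{E_T}(g)\ge p-2H^2BJA^L\tau$. □

*Proof of Proposition 2.* Use $\lfloor H/(\ell+1)\rfloor$ blocks with password length $\ell$ and uniformly distributed corridors. An episode that enters a hidden corridor visits $\ell$ consecutive states outside $\mathcal B$ and is stopped before it submits a string. Success thus requires drawing the mentor's corridor in every block. A union bound over the episodes completes the proof. □

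## C Discussion and Limitations

Our results require states that can be recognized when revisited, and neighborhoods of finite size. They do not directly cover the continuous control tasks on which MB-I2L was evaluated, and we do not analyze the sample complexity of MB-I2L itself. The polynomial cost of a different embodiment is conditional on Assumption 1. If the observer can shadow the mentor only with exponentially small probability $v$, our upper bounds are exponential too.

Theorem 1 is sharp up to polynomial factors, which we have not optimized. Theorem 2 is sharp only up to constants in the exponents, and it requires a deterministic stationary reference policy. Its exact constants, and its extension to randomized reference policies, remain open.

Finally, the lower bounds are worst-case statements, and their instances contain irreversible failures. Corollary 1 shows that the cost is polynomial when a good policy uses polynomially many transitions and rejoins the mentor trajectory often.
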